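# Minimax exponents for extreme quantiles and $L^p$-quantiles of heavy tails with a given bias spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias reduction for heavy tails describes the departure from the Pareto model by powers $t^\rho$. We determine how much can be gained when the number of powers is unlimited and $\rho$ is only known to lie in a closed subset $K$ of the complex left half-plane. The data are independent, identically distributed and positive. Let $\omega(z)$ be the probability that planar Brownian motion started at $z$ reaches the line $\Re z=1/2$ before $K$. Under a condition on $K$ at infinity, the minimax error for the log-quantile of level $1-n^{-c}$, $c\ge1$, is $n^{-\kappa+o(1)}$. Here $\kappa$ is the height of the lowest pass from $K\cup\{0\}$ to that line in the landscape $\omega(z)/2-c\Re z$. The same holds for $L^p$-quantiles when $p-1$ times the upper bound on the local tail index is at most $1/2$. For real sets and half-planes, we find the exponent whenever this product is below 1. If $0\notin K$, the tail index has exponent $\omega(0)/2$, which can be smaller or larger than $\kappa$. Half-planes give the Hall–Welsh exponent. With real powers, the quantile exponent at level $1-1/n$ exceeds $0.105$ even if the second-order parameter is zero. For quantiles and the tail index, we also characterize the exponents that one estimator can achieve over countably many such sets.

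**Keywords.** Bias reduction, expectiles, extrapolation, harmonic measure, heavy tails, $L^p$-quantiles, minimax rates.

## 1 Introduction

Risk assessment in insurance, finance and hydrology often concerns levels that the sample has not reached. For heavy-tailed data, the standard approach is to extrapolate along a Pareto tail (Weissman, 1978). It applies to quantiles, to expectiles (Newey and Powell, 1987), and to the $L^p$-quantiles that contain both as the cases $p=1$ and $p=2$ (Daouia et al., 2019). Its bias is driven by an auxiliary function $A$, which measures the departure from the Pareto model.

Bias reduction usually takes $A(t)=b\gamma t^\rho$, where $\gamma$ is the tail index and $\rho<0$, and estimates this term (Feuerverger and Hall, 1999; Caeiro et al., 2005; Gomes and Pestana, 2007). Stupfler and Usseglio-Carleve (2023) do so for composite estimators built from $L^p$-quantiles, with a data-driven power $p$. They single out values of $\rho$ close to 0 as the difficult case. In their Theorem 2, the error in an extreme quantile or expectile is, to first order, the error in the tail index times a logarithm. This raises three questions. How far can bias reduction go if it is not stopped after one term? Does the answer depend on $p$? Must an extreme quantile inherit the rate of the tail index?

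Existing optimality theory mostly bounds the size of $A$. If $|A(t)|$ is at most a multiple of $t^\rho$, the best rate for $\gamma$ is $n^{\rho/(1-2\rho)}$ (Hall and Welsh, 1984; Drees, 2001). Carpentier and Kim (2015) and Boucheron and Thomas (2015) study adaptation to $\rho$, and Sasaki and Wang (2022) study uniform inference, including for extreme quantiles. Zhou (2026) allows finitely many power terms and bounds their cost from below by a Müntz product, which diverges with the number of terms.

We allow any number of terms, with powers in a closed set $K\subset\mathbb C$ that we call the spectrum. Non-real powers represent damped oscillations. Our main result is a mountain pass formula for the minimax exponent of extreme quantiles. It requires a condition on $K$ at infinity, met by all real sets, compact sets and half-planes. It extends to $L^p$-quantiles under a moment restriction, and one fitted distribution achieves it for all the levels and orders covered. The tail index obeys a different formula, valid whenever $0\notin K$. Either problem can be polynomially harder than the other. In particular, when the powers fill a real half-line ending close to 0, extreme quantiles are the easier one.

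The proofs use the link between minimax risk, moduli of continuity and duality (Donoho and Liu, 1991). Polyanskiy and Wu (2019) combine that link with complex analysis in other statistical problems. Our upper bound rests on the two-constants principle, a classical tool in analytic continuation (see Trefethen, 2020). The closest deterministic result we know is that of Brown and Grabovsky (2024), who obtain an arcsine exponent for extrapolating completely monotone functions from an interval. The main difficulty here is to show that the pass height is sharp for irregular sets $K$. We do this by differentiating the dual problem, in the manner of Wronskian arguments in value distribution theory. All our rates are determined up to factors $n^{o(1)}$, and we make no claim about finite-sample performance.

Section 2 defines the model. Section 3 constructs the estimator and states the theorems, and Section 4 works out examples. The proofs are in the Appendices.

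## 2 Setting, notation and model

Let $Y_1,\dots,Y_n$ be independent copies of a random variable $Y>0$ with continuous distribution function $F$, and put $\overline F=1-F$. Write $q_\alpha(1)$ for the quantile of level $\alpha$ and $U(t)=q_{1-1/t}(1)$. For $p>1$ with $\mathbb E[Y^{p-1}]<\infty$, the $L^p$-quantile $q_\alpha(p)$ is the unique solution $y$ of

$$\alpha\,\mathbb E\big[(Y-y)_+^{p-1}\big]=(1-\alpha)\,\mathbb E\big[(y-Y)_+^{p-1}\big].\tag{2.1}$$

We write $U_F$, $\gamma_F$ or $q^F_\alpha(p)$ when the distribution has to be shown.

A *spectrum* is a nonempty closed set $K\subset\{\Re z<0\}\cup\{0\}$ that is symmetric about the real axis. Put $K_0=K\cup\{0\}$. Constants $t_0>1$, $M\ge1$ and $0<\gamma_-<\gamma_+$ are fixed throughout. The model $\mathcal F(K)$ consists of the distributions satisfying the following condition.

$\mathcal C(K)$ The function $U$ is continuously differentiable on $[t_0,\infty)$, where

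$$\frac{tU'(t)}{U(t)}=\gamma+A(t)\in[\gamma_-,\gamma_+],\qquad \lim_{t\to\infty}A(t)=0.$$

The Mellin transform $\mathcal M_F(z)=\int_0^\infty e^{-zs}A(t_0e^s)\,ds$, defined for $\Re z>0$, extends holomorphically to $\mathbb C\setminus K$, with

$$|\mathcal M_F(z)|\le M\big(1+\operatorname{dist}(z,K)^{-M}\big).$$

Every such distribution is heavy-tailed with tail index $\gamma$. The Mellin condition holds in two basic situations:

- $A(t)=\int_K(t/t_0)^\rho\,\nu(d\rho)$ for a complex measure $\nu$ of total variation at most $M$. Then $\mathcal M_F(z)=\int(z-\rho)^{-1}\nu(d\rho)$.
- $|A(t)|\le M(t/t_0)^\rho$ for some $\rho<0$, and $K=\{\Re z\le\rho\}$. Then $|\mathcal M_F(z)|\le M/(\Re z-\rho)$.

The model therefore covers both expansions in powers and bounds on the size of $A$. It also covers tails with second-order parameter zero, since $1/\log t=\int_{-\infty}^0t^\rho\,d\rho$.

We use two geometric properties.

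- $K$ is *tame* if there is $\tau\in(0,\infty]$ such that $K\supset\{\Re z\le-\tau\}$ and $K\cap\{\Re z\ge-r\}$ is bounded for every $r<\tau$. The first requirement is void when $\tau=\infty$.
- $K$ is *vertically convex* if $x+iy\in K$ and $|y'|\le|y|$ imply $x+iy'\in K$.

Real spectra and half-planes have both properties, and each property is preserved by finite unions.

An estimator $\widehat\vartheta_n$ of a target $\vartheta_n(F)$ *achieves the exponent* $\kappa$ on $\mathcal F(K)$ if

$$\sup_{F\in\mathcal F(K)}\mathbb P_F\big(|\widehat\vartheta_n-\vartheta_n(F)|>n^{-\lambda}\big)\to0\quad\text{for every }\lambda<\kappa.$$

We call $\kappa$ the *minimax exponent* if it is achieved and if, for every $\lambda>\kappa$,

$$\liminf_{n\to\infty}\ \inf_{\widehat\vartheta_n}\ \sup_{F\in\mathcal F(K)}\mathbb P_F\big(|\widehat\vartheta_n-\vartheta_n(F)|>n^{-\lambda}\big)\ge\frac12 .$$

## 3 Main results

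### 3.1 Construction of the estimator

Let $F_n$ be the empirical distribution function, and define

$$d(F,G)=\sup_y\big|\overline F(y)^{1/2}-\overline G(y)^{1/2}\big|.$$

The space $(\mathcal F(K),d)$ is separable, because it embeds isometrically in $C([0,\infty])$. Fix a dense sequence in it, and let $\widehat F^K_n$ be its first element such that

$$d(\widehat F_n^K,F_n)\le\inf_{G\in\mathcal F(K)}d(G,F_n)+\frac1n.$$

We estimate each target by its value at $\widehat F_n^K$. This plug-in estimator uses the constants of the model but no intermediate sequence. It is a theoretical construction, and we do not study its computation.

### 3.2 Extreme quantiles and $L^p$-quantiles

Let $(Z_t)$ be a planar Brownian motion started at $z$. Set

$$\sigma=\inf\{t\ge0:\Re Z_t\ge1/2\},\qquad\sigma_K=\inf\{t>0:Z_t\in K\},\qquad\omega(z)=\mathbb P_z(\sigma<\sigma_K).$$

For $c\ge1$, put

$$h(z)=\tfrac12\,\omega(z)-c\,\Re z.$$

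**Theorem 1.** *Let $K$ be a tame spectrum, and let $\log(1-\alpha_n')/\log n\to-c$ with $1\le c<\infty$. Let $p\ge1$ satisfy $(p-1)\gamma_+<1$, and put*

$$\theta=\min\{1/2,\ 1-(p-1)\gamma_+\}.$$

*Assume that $(p-1)\gamma_+\le1/2$ or that $K$ is vertically convex. Then the minimax exponent of $\log q_{\alpha'_n}(p)$ on $\mathcal F(K)$ is*

$$\kappa=\inf_\Gamma\ \max_{z\in\Gamma}\ h(z),\tag{3.1}$$

*where $\Gamma$ ranges over the paths from $K_0$ to the line $\Re z=\theta$. The plug-in estimator achieves it. If $K$ is vertically convex, then*

$$\kappa=\max_{0\le x\le\theta}\big\{\tfrac12\,\omega(x)-cx\big\}.\tag{3.2}$$

The formula can be read as follows. The data determine the Mellin transform of $\log U$ with precision about $n^{-1/2}$ to the right of the line $\Re z=1/2$. Analytic continuation gives precision $n^{-\omega(z)/2}$ elsewhere. Inverting the transform at level $1-n^{-c}$ multiplies the error by $n^{c\Re z}$, which gives $n^{-h(z)}$. The inversion contour must separate $K_0$ from the line, so it must cross the lowest pass.

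When $(p-1)\gamma_+\le1/2$, the exponent does not depend on $p$. This is the uniform counterpart of the condition $\gamma<1/[2(p-1)]$ in Stupfler and Usseglio-Carleve (2023). Beyond that range, the order of the target can matter, as Corollary 2 shows.

The lower bound applies to all estimators, including composite ones with any data-driven power and anchor level. Its proof uses only distributions for which $A$ is a finite sum of powers taken from $K$, with no bound on the number of terms.

### 3.3 The tail index

**Theorem 2.** *Let $K$ be any spectrum with $0\notin K$. The minimax exponent of $\gamma$ on $\mathcal F(K)$ is $\omega(0)/2$, and the plug-in estimator achieves it.*

The tail index thus depends on the height of $h$ at the origin, whereas an extreme quantile depends on the height of a pass.

### 3.4 Data-driven choice of the spectrum

Let $K_1,K_2,\dots$ be a finite or countable family of spectra. Consider either of the following targets:

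- $\gamma$, when no $K_j$ contains 0;
- $\log q_{\alpha_n'}(p)$, when every $K_j$ satisfies the assumptions of Theorem 1.

These assumptions pass to the unions $K_i\cup K_j$. Write $\kappa(K)$ for the minimax exponent of the chosen target.

**Theorem 3.** *Let $\lambda_1,\lambda_2,\dots$ be real numbers. If*

$$\min(\lambda_i,\lambda_j)\le\kappa(K_i\cup K_j)\quad\text{for all }i,j,\tag{3.3}$$

*then a single estimator achieves $\lambda_j$ on $\mathcal F(K_j)$ for every $j$. For the tail index and for quantiles ($p=1$), condition (3.3) is also necessary.*

For nested spectra, $\lambda_j=\kappa(K_j)$ satisfies (3.3), so adaptation leaves the exponents unchanged. Without nesting it can have a polynomial cost. If $K_1$ and $K_2$ are disjoint nondegenerate compact intervals in $(-\infty,0)$, Brownian motion can hit either one and then reach the line while avoiding the other. No tail index estimator then achieves both minimax exponents.

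## 4 Examples

### 4.1 Nearly parametric rates

A set is *polar* if it has zero logarithmic capacity. Countable sets are polar.

**Corollary 1.** *The exponents in Theorems 1 and 2 equal $1/2$ if $K$ is polar, and are smaller otherwise.*

The five families in the simulations of Stupfler and Usseglio-Carleve (2023) have $\overline F(y)=y^{-1/\gamma}g(y^{\rho/\gamma})$ for large $y$, with $g$ analytic at 0 and $g(0)>0$. By analytic inversion, $A$ is a convergent power series in $t^\rho$ for large $t$. For suitable constants, these distributions belong to $\mathcal F(\{\rho,2\rho,\dots\})$, so Corollary 1 applies when $\rho$ is given.

### 4.2 Half-planes and real powers

**Corollary 2.** *Let $c\ge1$ and $(p-1)\gamma_+<1$.*

*(i) Let $\rho<0$, and let $K$ be the union of $\{\Re z\le\rho\}$ and a finite, possibly empty, subset of $(\rho,0)$. Both exponents equal $-\rho/(1-2\rho)$.*

*(ii) Let $K=(-\infty,\rho]$ with $\rho\le0$. If $\rho<0$, the exponent of the tail index is*

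$$\frac1\pi\arccos\frac1{1-2\rho}.\tag{4.1}$$

*The exponent of $\log q_{\alpha'_n}(p)$ is $\frac1\pi\arccos\frac{1-2x}{1-2\rho}-cx$, where*

$$x=\min\left\{\theta,\ \frac12\Big(1-\sqrt{(1-2\rho)^2-4/(\pi c)^2}\Big)_+\right\}.$$

*It exceeds (4.1) if $\rho(\rho-1)<(\pi c)^{-2}$, and equals (4.1) otherwise.*

Part (i) recovers the Hall–Welsh exponent, and shows that finitely many extra terms with known real powers do not change it. In part (ii), the transition for $c=1$ occurs at $\rho\approx-0.093$. Closer to zero, a quantile estimator cannot be minimax if its error is, uniformly and up to logarithms, that of a tail index estimator.

| $\rho$ | $0$ | $-0.05$ | $-0.1$ | $-0.3$ | $-0.5$ | $-1$ |
|---|---|---|---|---|---|---|
| Half-plane, both targets | – | 0.045 | 0.083 | 0.188 | 0.250 | 0.333 |
| Half-line, tail index | – | 0.137 | 0.186 | 0.285 | 0.333 | 0.392 |
| Half-line, quantile | 0.105 | 0.145 | 0.186 | 0.285 | 0.333 | 0.392 |

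Table 1: Minimax exponents from Corollary 2, for $p=1$ and $\alpha'_n=1-1/n$.

The exponents in (ii) can be achieved without knowing $\rho$. It suffices to apply Theorem 3 to the half-lines with rational endpoints, since the models are nested and the exponents are continuous in $\rho$.

### 4.3 Oscillating bias

**Corollary 3.** *For every $c\ge1$ and $\eta>0$, there is a compact spectrum on which the tail index has minimax exponent above $1/2-\eta$, while $\log q_{1-n^{-c}}(1)$ has minimax exponent below $\eta$.*

## Appendix A Preliminary results

Put $\mathbb H=\{\Re z<1/2\}$, $a=p-1$ and $\varepsilon_n=n^{-1/2}\log n$. Constants denoted by $C$ may change from line to line, but never depend on $n$, $\varepsilon$ or the member of the model.

The function $1-\omega$ is the balayage of the constant 1 onto $K$ in $\mathbb H$. This gives the first two of the following classical facts (Port and Stone, 1978; Armitage and Gardiner, 2001, Chapter 5). For the other two, see Ransford (1995, Sections 3.4 and 3.8).

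- **(P1)** The function $\omega$ is upper semicontinuous on $\mathbb C$, continuous off $K$ and subharmonic on $\mathbb H$. It vanishes on $K$ outside a polar set.
- **(P2)** If $v\le1$ is subharmonic on $\mathbb H$, and $v\le0$ on $K$ outside a polar set, then $v\le\omega$ on $\mathbb H$.
- **(P3)** Let $v$ be subharmonic near $z$, and let $X$ be a connected set with more than one point and with $z\in\overline X$. Then $v(z)$ is the upper limit of $v$ at $z$ along $X\setminus\{z\}$.
- **(P4)** Let $v_n$ be subharmonic and locally uniformly bounded above. The upper semicontinuous regularization of $\limsup v_n$ is subharmonic, with the constant $-\infty$ allowed. If $\limsup v_n\le C$ on an open set, then $\limsup_n\sup_Xv_n\le C$ for each compact subset $X$ of it.

By (P1), the sets $\{h<\lambda\}$ are open. Also $\kappa\ge0$, because $h\ge0$ on $K_0$. For tame $K$, put

$$\omega_\infty(x)=\frac{x+\tau}{1/2+\tau},\qquad h_\infty(x)=\tfrac12\omega_\infty(x)-cx,$$

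with $\omega_\infty=1$ if $\tau=\infty$. The function $h_\infty$ is decreasing.

**Lemma A.1.** *i) Let $K$ be tame and $0<r<\tau$. For $x\in[-r,1/2]$ we have $\omega(x+iy)\le\omega_\infty(x)$, and $\omega(x+iy)\to\omega_\infty(x)$ uniformly as $|y|\to\infty$. Moreover $\kappa\le\min(\tau,1/2)$.*

*ii) If $K$ is vertically convex, then $\omega(x+iy)\ge\omega(x)$, and the quantity (3.1) equals $\max_{[0,\theta]}h=\sup_{(0,\theta)}h$.*

*Proof.* i) The upper bound is the gambler's ruin formula. For $r<r'<\tau$, the motion leaves the strip $-r'<\Re z<1/2$ on the right with probability $(x+r')/(1/2+r')$. The probability that it first meets the bounded set $K\cap\{\Re z\ge-r'\}$ tends to 0 as $|y|\to\infty$, uniformly in $x$. Let $r'\uparrow\tau$. Finally, the path $[0,\theta]$ gives $\kappa\le h_\infty(0)\le\min(\tau,1/2)$.

ii) Couple motions started at $x$ and $x+iy$ with the same real part. Run their imaginary parts independently until the absolute values meet, and keep the absolute values equal afterwards. Whenever the second motion is in $K$, so is the first. This proves the inequality. Every path in (3.1) crosses each line $\Re z=x$ with $0<x<\theta$, so

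$$\sup_{(0,\theta)}h\le\kappa\le\max_{[0,\theta]}h.$$

The two ends agree, by (P3) at 0 and continuity at $\theta$. □

For a fixed constant $C_0$, call a function $\Delta$ on $[0,\infty)$ *$\varepsilon$-small* if:

- it is $C_0$-Lipschitz and $|\Delta(s)|\le C_0\varepsilon e^{s/2}$;
- its Laplace transform $\Phi(z)=\int_0^\infty e^{-zs}\Delta(s)ds$ extends holomorphically to $\mathbb C\setminus K_0$, with $|z\Phi(z)|\le C_0(1+\operatorname{dist}(z,K_0)^{-M})$.

The next three results reduce the upper bounds to this notion and control such functions.

**Lemma A.2.** *i) $\mathbb P_F(d(F_n,F)>\varepsilon_n)\to0$ uniformly over continuous $F$.*

*ii) Let $F,G\in\mathcal F(K)$ with $d(F,G)\le\varepsilon\le1/(2\sqrt{t_0})$. Then $\Delta(s)=\log U_F(t_0e^s)-\log U_G(t_0e^s)$ is $\varepsilon$-small, with $C_0$ depending only on the constants of the model.*

*Proof.* i) The distance is distributed as $\sup_u|G_n(u)^{1/2}-u^{1/2}|$, where $G_n$ is a uniform empirical distribution function. Kullback–Leibler divergence dominates squared Hellinger distance, so Chernoff's bound gives

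$$\mathbb P\big(|G_n(u)^{1/2}-u^{1/2}|>x\big)\le2e^{-nx^2}.$$

Apply this at $u=(j/n)^2$, $0\le j\le n$. By monotonicity, the supremum exceeds $x+1/n$ with probability at most $2(n+1)e^{-nx^2}$. Take $x=\varepsilon_n/2$.

ii) Let $t_0\le t\le(2\varepsilon)^{-2}$ and $t'=(t^{-1/2}-\varepsilon)^{-2}$. Then $\overline G(U_F(t))\ge1/t'$, so $U_F(t)\le U_G(t')$. Hence

$$\log U_F(t)-\log U_G(t)\le\gamma_+\log(t'/t)\le4\gamma_+\varepsilon\sqrt t.$$

The same holds with $F$ and $G$ exchanged. Since $|\Delta'|\le\gamma_+$, for larger $t$ the absolute difference is at most $2\gamma_+\{1+\log(2\varepsilon\sqrt t)\}\le4\gamma_+\varepsilon\sqrt t$. The condition on $\Phi$ follows from

$$z\Phi(z)=\Delta(0)+\frac{\gamma_F-\gamma_G}z+\mathcal M_F(z)-\mathcal M_G(z).\tag{A.1}$$

□

**Lemma A.3.** *Let $\mathcal E\subset\mathbb H\setminus K_0$ be compact, and let $\eta>0$. For $\varepsilon\le1$, every $\varepsilon$-small function satisfies $|\Phi(z)|\le C\varepsilon^{\omega(z)-\eta}$ on $\mathcal E$.*

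*Proof.* For small $\delta>0$, let $\omega_\delta(z)$ be the probability of reaching $\Re z=1/2+\delta$ before coming within distance $\delta$ of $K_0$. We have $|\Phi|\le C_\delta$ at distance at least $\delta$ from $K_0$, and $|\Phi|\le C_\delta\varepsilon$ on that line. Optional stopping for the subharmonic function $\log|\Phi|$, which is bounded above there, gives $|\Phi|\le C_\delta\varepsilon^{\omega_\delta}$.

Started in $\mathbb H\setminus K_0$, the motion almost surely avoids 0, and it crosses the line $\Re z=1/2$ immediately after reaching it. As $K$ is closed, $\omega_\delta\uparrow\omega$ on $\mathbb H\setminus K_0$ when $\delta\downarrow0$. By Dini's theorem, the convergence is uniform on $\mathcal E$. □

**Proposition A.4.** *Under the assumptions of Theorem 1, let $\lambda<\kappa$. There is $\beta\in[0,\theta)$ such that, for all sufficiently small $\varepsilon$, every $\varepsilon$-small function satisfies*

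$$|\Delta(s)|\le\varepsilon^{2\lambda}\max(e^{\beta u},e^{-u/2})\qquad\text{whenever }s=2c\log(1/\varepsilon)+u\ge0.$$

*Proof.* For $\lambda<0$, this follows from $|\Delta(s)|\le C_0(1+s)$, with $\beta=\theta/2$. Otherwise we may increase $\lambda$ slightly. It is therefore enough to take $0<\lambda<\kappa$ and $\eta>0$, and to prove the bound with $C\varepsilon^{2\lambda-3\eta}$ in place of $\varepsilon^{2\lambda}$.

By Lemma A.1, we can choose $r$ with $\lambda/c<r<\min(\tau,1/2)$. Choose $y_0$ so large that $\{\Re z\ge-r,\ |\Im z|\ge y_0\}$ is at positive distance from $K_0$, and that

$$h_\infty(x)-\eta\le h(x\pm iy_0)\le h_\infty(x),\qquad-r\le x\le1/2.\tag{A.2}$$

Let $\mathcal R=\{-r\le\Re z\le1,\ |\Im z|\le y_0\}$. Let $\Lambda$ consist of its bottom, right and top sides, oriented counterclockwise.

*Step 1.* We construct a compact set $\mathcal E\subset\{-r\le\Re z<\theta\}\setminus K_0$ such that $h\ge\lambda-\eta$ on $\mathcal E$ and

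$$\Big|\int_\Lambda g\,dz\Big|\le C\max_{\mathcal E}|g|\quad\text{for every }g\text{ holomorphic off }K_0.\tag{A.3}$$

Suppose first that $K$ is vertically convex. Choose $x_1\in(0,\theta)$ with $h(x_1)>\lambda$. Move the right side of $\Lambda$ to $\Re z=x_1$, and let $\mathcal E$ be the resulting contour. Cauchy's theorem gives (A.3). On the vertical side, $h\ge h(x_1)$ by Lemma A.1 ii). On the horizontal sides, $h\ge h_\infty(x_1)-\eta\ge h(x_1)-\eta$.

In the remaining case, $\theta=1/2$. On $\{\Re z\ge1/2\}$ we have $h\le0$. Let $\Omega$ be the component of $\{h<\lambda\}$ containing this half-plane. By (P3), $h\le\lambda$ on $\overline\Omega$. For $\lambda<\lambda'<\kappa$, the connected set $\overline\Omega$ therefore lies in one component of the open set $\{h<\lambda'\}$. That component cannot meet $K_0$, by (3.1).

It follows that $X=\overline\Omega\cap\mathcal R$ is a compact set disjoint from $K_0$. It also avoids the left side of $\mathcal R$, since $h\le\lambda$ implies $\Re z\ge-\lambda/c$. For small $\delta>0$, let $\mathcal E$ consist of the points of $\mathcal R\setminus\Omega$ that are within distance $\delta$ of $X$ or lie on a horizontal side. This set is compact, avoids $K_0$ and lies in $\mathbb H$.

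A point of the first kind is within distance $\delta$ of $\partial\Omega\cap\mathcal R$, where $h=\lambda$. Since $h$ is continuous near $X$, we have $h\ge\lambda-\eta$ at such points if $\delta$ is small. Now suppose that $h(z)<\lambda-\eta$ at a point $z$ of a horizontal side. By (A.2) and the monotonicity of $h_\infty$, we have $h<\lambda$ at all points of that side to the right of $z$. Thus $z\in\Omega$. This proves that $h\ge\lambda-\eta$ on $\mathcal E$.

Take a smooth function $\chi$ equal to 1 near $X$ and supported in its $\delta$-neighborhood. It vanishes near $K_0$ and on the left side of $\mathcal R$. Green's formula gives

$$\int_\Lambda g\,dz=\int_\Lambda(1-\chi)g\,dz+2i\iint_{\mathcal R}g\,\frac{\partial\chi}{\partial\bar z}\,dx\,dy.$$

Both integrands on the right vanish outside $\mathcal E$, which proves (A.3).

*Step 2.* Let

$$g(z)=e^{sz}\,\frac{e^{\varepsilon z}-1}{\varepsilon z}\,\Phi(z).$$

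For $-r\le\Re z\le1$ and $|\Im z|\ge y_0$,

$$|g(z)|\le Ce^{s\Re z}\,|z|^{-1}\min\{1,(\varepsilon|z|)^{-1}\}.$$

Laplace inversion therefore gives the absolutely convergent formula

$$\frac1\varepsilon\int_s^{s+\varepsilon}\Delta(v)\,dv=\frac1{2\pi i}\int_{\Re z=1}g(z)\,dz.$$

Replace the line by $\Lambda$ together with the two rays $\{\Re z=-r,\ |\Im z|\ge y_0\}$. The Lipschitz property, (A.3) and Lemma A.3 yield

$$|\Delta(s)|\le C\Big(\varepsilon+e^{-rs}\log(1/\varepsilon)+\max_{z\in\mathcal E}\varepsilon^{2h(z)-\eta}e^{u\Re z}\Big).$$

Now $e^{-rs}=\varepsilon^{2cr}e^{-ru}$, with $cr>\lambda$ and $r<1/2$, and also $2\lambda<1$. The required bound follows with $\beta=\max(0,\max_{\mathcal E}\Re z)$. □

We turn to the lower bounds. A *sum on $S$*, where $S=K$ or $S=K_0$, is a finite sum

$$\xi(s)=\sum_{\rho\in S}b_\rho e^{\rho s},\qquad b_{\bar\rho}=\overline{b_\rho},\qquad\sum_\rho|b_\rho|\,|1-\rho|\le1.$$

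It is real-valued, and $|\xi|\le1$ and $|\xi'|\le1$ on $[0,\infty)$. Call it *invisible* if $|\xi(s)|\le n^{-1/2}e^{s/2}$ for all $s\ge0$. Write $\langle\xi,T\rangle=\sum_\rho b_\rho T(\rho)$.

**Lemma A.5.** *Let $T:S\to\mathbb C$ satisfy $T(\bar\rho)=\overline{T(\rho)}$. Suppose that $\langle\xi,T\rangle\le\delta$ for every invisible sum on $S$. Then there is a holomorphic function $P$ on $\mathbb H$ with*

$$|P|\le\delta\sqrt n\ \text{ on }\mathbb H,\qquad|P(\rho)-T(\rho)|\le\delta|1-\rho|\ \text{ on }S.$$

*Proof.* Give finitely supported complex families $b=(b_\rho)$ the norm

$$\|b\|=\max\Big\{\sum|b_\rho||1-\rho|,\ \sqrt n\,\sup_{s\ge0}\Big|\sum b_\rho e^{(\rho-1/2)s}\Big|\Big\}.$$

Multiply $b$ by a phase, then replace $b_\rho$ by $(b_\rho+\overline{b_{\bar\rho}})/2$. Neither operation increases the norm, so the hypothesis gives $|\sum b_\rho T(\rho)|\le\delta\|b\|$ for all $b$.

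The space embeds isometrically in the product of a weighted $\ell^1(S)$ and the space of continuous functions on $[0,\infty)$ vanishing at infinity. By the Hahn–Banach and Riesz theorems,

$$T(\rho)=e(\rho)+\sqrt n\int_{[0,\infty)}e^{(\rho-1/2)s}\mu(ds),$$

where $|e(\rho)|\le\delta|1-\rho|$ and $\mu$ has total variation at most $\delta$. The second term defines $P$. □

Given $\gamma_0\in(\gamma_-,\gamma_+)$, put $\theta_0=1-a\gamma_0$, so that $\theta_0>\theta$. For $p>1$, let $k$ be the probability density on $(0,\infty)$ proportional to $(e^{\gamma_0u}-1)^{a-1}e^{(\gamma_0-1)u}$. In terms of the Beta function,

$$m(z)=\int_0^\infty e^{zu}k(u)\,du=\frac{B(a,(1-z)/\gamma_0-a)}{B(a,1/\gamma_0-a)},\qquad\Re z<\theta_0.$$

For $p=1$, put $m=1$. The following result shows that the pass height is sharp.

**Proposition A.6.** *Under the assumptions of Theorem 1, let $\lambda>\kappa$. There is $\gamma_0\in(\gamma_-,\gamma_+)$ with the following property. Let $L_n/\log n\to c$ and*

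$$T_n(z)=\frac{e^{L_nz}m(z)-1}{z},$$

*extended by continuity at 0. For all large $n$, some invisible sum on $K$ satisfies $\langle\xi,T_n\rangle>n^{-\lambda}$.*

*Proof.* *Step 1.* We choose a polygonal path $\Gamma\subset\mathbb H$, from a point $z_0\in K_0$ to a point $z_1$, with $\max_\Gamma h<\lambda$.

If $\theta=1/2$, take any $\gamma_0$. By (3.1), the open set $\{h<\lambda\}$ contains a polygonal path from $K_0$ to the line $\Re z=1/2$. Stop it before it first reaches the line, at a point with $\Re z_1>\max(0,1/2-\lambda)$.

If $\theta<1/2$, then $K$ is vertically convex. By Lemma A.1 ii), we can take $\gamma_0$ so close to $\gamma_+$ that $\theta_0<1/2$ and $\max_{[0,\theta_0]}h<\lambda$. Let $\Gamma=[0,\theta_0]$.

*Step 2.* We remove the poles of the continuation of $m$. With $w=(1-z)/\gamma_0$ and $J=\lceil a\rceil$, put

$$\Pi(z)=\prod_{j=0}^{J-1}\frac{w-a+j}{w+j},\qquad\widetilde m=\Pi m.$$

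For $p=1$, both functions equal 1. For $p>1$, the recurrence for the Gamma function shows that $\widetilde m$ is a constant multiple of $B(a,w+J-a)$. Thus $\Pi$ and $\widetilde m$ are bounded and holomorphic on $\mathbb H$, and $\widetilde m$ has no zero there. If $p>1$, then $\Pi(\theta_0)=0$.

The function $\Pi T_n=(e^{L_nz}\widetilde m-\Pi)/z$ is holomorphic on $\mathbb H$. It is bounded by $Ce^{L_n/2}$: this is immediate for $|z|\ge1/4$, and follows from the maximum principle for $|z|<1/4$.

*Step 3.* Suppose that the conclusion fails along a subsequence, to which we restrict attention. Lemma A.5 with $\delta=n^{-\lambda}$ gives functions $P_n$. Define on $\mathbb H$

$$E_n=\frac{\Pi\,(P_n-T_n)}{1-z},\qquad Q_n=\frac{\Pi\,(1+zP_n)}{\widetilde m}=e^{L_nz}+\frac{z(1-z)E_n}{\widetilde m}.\tag{A.4}$$

We have $|E_n|\le Cn^{-\lambda}$ on $K$ and $|E_n|\le Cn^c$ on $\mathbb H$. By (P2),

$$|E_n|\le Cn^{-\lambda+(c+\lambda)\omega}\quad\text{on }\mathbb H.\tag{A.5}$$

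Also $Q_n=O(n^{1/2-\lambda})$, locally uniformly on $\mathbb H$.

Consider $R_n=e^{-L_nz}Q_n$. If $z_0=0$, then $R_n(z_0)=1$. If $z_0\in K$, then

$$|R_n(z_0)-1|\le n^{-\lambda-c\Re z_0+o(1)}\le n^{h(z_0)-\lambda+o(1)}.$$

If $\theta=1/2$, then $|R_n(z_1)|\le n^{1/2-\lambda-c\Re z_1+o(1)}$. If $\theta<1/2$, then $R_n(z_1)=0$ because $\Pi(\theta_0)=0$. In all cases,

$$R_n(z_0)\to1\quad\text{and}\quad R_n(z_1)\to0.\tag{A.6}$$

*Step 4.* Put

$$W_n=Q_n'-L_nQ_n=e^{L_nz}R_n',\qquad v_n=\lambda+\frac{\log|W_n|}{\log n}.$$

By Cauchy's estimates for $Q_n$, the subharmonic functions $v_n$ are locally uniformly bounded above, and $\limsup v_n\le1/2$.

The operator $d/dz-L_n$ annihilates the term $e^{L_nz}$ in (A.4). We may therefore also bound $W_n$ by applying Cauchy's estimates to the last term of (A.4) alone. Using (A.5) on arbitrarily small discs, and the upper semicontinuity of $\omega$, we get $\limsup v_n\le(c+\lambda)\omega$.

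Both bounds pass to the upper semicontinuous regularization $v$ of $\limsup v_n$. By (P4), $v$ is subharmonic. By (P1), it is nonpositive on $K$ outside a polar set. Hence (P2) gives $v\le\omega/2$, that is,

$$\limsup_n\frac{\log|R_n'(z)|}{\log n}\le h(z)-\lambda\quad\text{on }\mathbb H.$$

The right-hand side is below a negative constant on an open neighborhood of $\Gamma$. By (P4), $R_n'\to0$ uniformly on $\Gamma$. Integrating along $\Gamma$ contradicts (A.6). □

Sums are turned into distributions as follows. Fix $\gamma_0\in(\gamma_-,\gamma_+)$ and $\eta>0$, and put $\zeta=n^{-3\eta}$. For a sum $\xi$ on $K_0$, let $D_\xi(s)=\zeta\int_0^s\xi$ for $s\ge0$, and $D_\xi(s)=0$ for $s<0$. Define $F_\xi$ by

$$\log U(t)=\gamma_0\big\{\log t+D_\xi(\log(t/t_0))\big\},\qquad t>1.$$

The zero sum gives the Pareto distribution $F_0$.

**Lemma A.7.** *For large $n$, every $F_\xi$ belongs to $\mathcal F(K)$ and has tail index $\gamma_0(1+\zeta b_0)$. Suppose that two sums satisfy $|\xi_1(s)-\xi_2(s)|\le n^{-1/2}e^{s/2}$ for all $s\ge0$. Then the total variation distance between $F_{\xi_1}^{\otimes n}$ and $F_{\xi_2}^{\otimes n}$ tends to 0.*

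*Proof.* The local tail index is $\gamma_0(1+\zeta\xi)$, and the Mellin transform is $\gamma_0\zeta\sum_{\rho\ne0}b_\rho/(z-\rho)$. This proves the first assertion.

Write $D_i=D_{\xi_i}$, assume $\zeta\le1/8$, and put

$$R=(\mathrm{id}+D_2)^{-1}\circ(\mathrm{id}+D_1)-\mathrm{id}.$$

This function vanishes for $s\le0$. For $s>0$, we have $s+R(s)>0$ and

$$|R(s)|\le2|D_1(s)-D_2(s)|\le4\zeta n^{-1/2}e^{s/2},\qquad1+R'(s)=\frac{1+\zeta\xi_1(s)}{1+\zeta\xi_2(s+R(s))}.$$

Since $|\xi_2'|\le1$, it follows that $|R'(s)|\le4\zeta\min(1,n^{-1/2}e^{s/2})$.

Let $V+\log t_0$ be standard exponential. One increasing transformation maps $F_{\xi_2}$ to the law of $V$ and $F_{\xi_1}$ to the law of $V+R(V)$. Integration by parts gives $\mathbb E[R(V)]=\mathbb E[R'(V)]$. The Kullback–Leibler divergence of $F_{\xi_1}$ from $F_{\xi_2}$ is therefore

$$\mathbb E\big[R'(V)-\log(1+R'(V))\big]\le\mathbb E[R'(V)^2]\le\frac{16\zeta^2(1+\log n)}n=o(1/n).$$

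Pinsker's inequality concludes the proof. □

For such a pair, every estimator errs by at least half the difference of the targets with probability at least $1/2-o(1)$ under one of the two distributions. This is Le Cam's two-point argument.

Finally, for $p>1$, put

$$N_F(y)=a\int_1^\infty(v-1)^{a-1}\overline F(vy)\,dv,\qquad I_F(y)=a\int_0^1(1-v)^{a-1}F(vy)\,dv.$$

These equal $\mathbb E[(Y/y-1)_+^a]$ and $\mathbb E[(1-Y/y)_+^a]$. The function $\Psi_F(x)=\log I_F(e^x)-\log N_F(e^x)$ is nondecreasing, and (2.1) reads

$$\Psi_F(\log q_\alpha(p))=\log\{\alpha/(1-\alpha)\}.$$

**Lemma A.8.** *Let $0<a\gamma_+<1$. The following hold uniformly over $F\in\mathcal F(K)$.*

*i) For $y\ge2U_F(t_0)$, the quantities $I_F(y)$ and $N_F(y)/\overline F(y)$ are bounded away from 0 and $\infty$. On this range, the difference quotients of $x\mapsto-\log N_F(e^x)$ lie in $[1/\gamma_+,1/\gamma_-]$.*

*ii) For $\alpha$ close to 1, we have $q_\alpha(p)\ge4U_F(t_0)$, and $\overline F(q_\alpha(p))/(1-\alpha)$ is bounded away from 0 and $\infty$.*

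*Proof.* For $y\ge U_F(t_0)$ and $v\ge1$,

$$v^{-1/\gamma_-}\le\overline F(vy)/\overline F(y)\le v^{-1/\gamma_+}.$$

Integration gives the assertions on $N_F$. For $y\ge2U_F(t_0)$, we also have $1\ge I_F(y)\ge2^{-a}F(y/2)\ge2^{-a}(1-1/t_0)$. Thus $\Psi_F(\log y)=-\log\overline F(y)+O(1)$ on this range. This quantity is bounded at $y=4U_F(t_0)$, and ii) follows. □

## Appendix B Proofs of main results

### B.1 Proof of Theorem 1

Formula (3.2) is Lemma A.1 ii).

*Upper bound.* By Lemma A.2 i), $d(\widehat F_n^K,F)\le3\varepsilon_n$ with probability tending to 1, uniformly on $\mathcal F(K)$. It is enough to prove that, for every $\lambda<\kappa$ and uniformly over $F,G\in\mathcal F(K)$,

$$d(F,G)\le3\varepsilon_n\ \Longrightarrow\ \big|\log q^F_{\alpha_n'}(p)-\log q^G_{\alpha_n'}(p)\big|\le n^{-\lambda+o(1)}.\tag{B.1}$$

Let $\Delta$ be as in Lemma A.2 ii). For $p=1$, (B.1) is Proposition A.4 at $s=-\log\{t_0(1-\alpha_n')\}$.

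Let $p>1$, and call the two $L^p$-quantiles $y_F$ and $y_G$. As $\Delta(0)\to0$, Lemma A.8 shows that both exceed $2\max\{U_F(t_0),U_G(t_0)\}$ for large $n$. It also shows that $y_F=U_F(t_0e^{s_F})$ with $s_F=c\log n+o(\log n)$, and likewise for $G$. In particular $\log(y_F/y_G)=O(\log n)$, which settles the case $\lambda\le0$.

Let $\lambda>0$. Proposition A.4 gives

$$|\Delta(s_F+u)|\le n^{-\lambda+o(1)}e^{\beta u},\qquad u\ge0.$$

For $v\ge1$, write $vy_F=U_F(t_0e^{s_F+u})$. Then $u\ge(\log v)/\gamma_+$ and $\overline F(vy_F)=\overline F(y_F)e^{-u}$. Since the local tail index of $G$ is at least $\gamma_-$,

$$|\log\overline G(vy_F)-\log\overline F(vy_F)|\le|\Delta(s_F+u)|/\gamma_-.$$

Using $1-e^{-x}\le x$, we obtain

$$\overline F(vy_F)-\overline G(vy_F)\le n^{-\lambda+o(1)}\,\overline F(y_F)\,v^{-(1-\beta)/\gamma_+}.$$

Now $\beta<\theta$ implies $(1-\beta)/\gamma_+>a$. Integration and Lemma A.8 give

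$$N_G(y_F)\ge N_F(y_F)\,(1-n^{-\lambda+o(1)}).$$

Also $|I_F-I_G|\le\sup|F-G|\le6\varepsilon_n$, and $\lambda<1/2$. Therefore

$$\Psi_G(\log y_F)\le\Psi_F(\log y_F)+n^{-\lambda+o(1)}=\Psi_G(\log y_G)+n^{-\lambda+o(1)}.$$

The difference quotients of $\Psi_G$ are at least $1/\gamma_+$ on the range considered, so $\log y_F-\log y_G\le n^{-\lambda+o(1)}$. Exchanging $F$ and $G$ proves (B.1).

*Lower bound.* Put $\eta_0=\min(\gamma_-/2,1/7)$, fix $\eta\in(0,\eta_0)$, and let $\zeta=n^{-3\eta}$. Take $\gamma_0$ from Proposition A.6 with $\lambda=\kappa+\eta$. Define $L_n$ by

$$y_n=q^{F_0}_{\alpha_n'}(p)=(t_0e^{L_n})^{\gamma_0}.$$

Then $L_n/\log n\to c$, directly if $p=1$ and by Lemma A.8 otherwise. Choose an invisible sum $\xi$ on $K$ with $\langle\xi,T_n\rangle>n^{-\kappa-\eta}$, and write $D=D_\xi$. We show that

$$\log q^{F_\xi}_{\alpha_n'}(p)-\log y_n\ge C^{-1}n^{-\kappa-4\eta}.\tag{B.2}$$

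As $\eta$ is arbitrarily small, Lemma A.7 and the two-point argument then finish the proof.

For $p=1$, the left-hand side of (B.2) equals $\gamma_0D(L_n)=\gamma_0\zeta\langle\xi,T_n\rangle$.

Let $p>1$. For $x\ge0$, put $y=(t_0e^x)^{\gamma_0}$ and let $s$ solve $s+D(s)=x$. Then

$$\overline F_\xi(y)=e^{-s}/t_0,\qquad\overline F_0(y)=e^{-x}/t_0.$$

Since $|D'|\le\zeta\le1/2$, we have $|D(s)-D(x)|\le\zeta|D(s)|$ and $|D(s)|\le2|D(x)|\le2\zeta x$. Consequently

$$\Big|\frac{\overline F_\xi(y)}{\overline F_0(y)}-1-D(x)\Big|\le2\zeta|D(x)|\,(1+xe^{2\zeta x}).\tag{B.3}$$

The function $D/\zeta$ is $n^{-1/2}$-small, with $C_0=2$. By Proposition A.4,

$$|D(L_n+u)|\le\zeta n^{-\kappa+\eta+o(1)}e^{\beta u},\qquad u\ge0,$$

with $\beta<\theta<\theta_0$. Put $x=L_n+u$ in (B.3) and integrate against $k(u)$, which decays like $e^{-\theta_0u}$. Since $\int k(u)D(L_n+u)\,du=\zeta\langle\xi,T_n\rangle$, we get, for large $n$,

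$$\frac{N_{F_\xi}(y_n)}{N_{F_0}(y_n)}=1+\zeta\langle\xi,T_n\rangle+O\big(\zeta^2n^{-\kappa+\eta+o(1)}\big)\ge1+\tfrac12\zeta n^{-\kappa-\eta}.\tag{B.4}$$

It remains to control $I$. Invisibility gives $|D(s)|\le4\zeta n^{-1/2}e^{\min(s,x)/2}$, and $\min(s,x)\ge2x/3$. Hence

$$|F_\xi(y)-F_0(y)|\le4\zeta n^{-1/2}e^{-x/3}.$$

The two distribution functions agree for $y\le t_0^{\gamma_0}$. Splitting the integral that defines $I$ at $v=y_n^{-1/2}$ gives

$$|I_{F_\xi}(y_n)-I_{F_0}(y_n)|\le C\zeta n^{-1/2}\big(y_n^{-1/2}+e^{-L_n/6}\big)=O(\zeta n^{-1/2-\eta_0}).$$

This is $o(\zeta n^{-\kappa-\eta})$, because $\kappa\le1/2$. Together with (B.4) and Lemma A.8, it yields

$$\Psi_{F_\xi}(\log y_n)\le\log\frac{\alpha_n'}{1-\alpha_n'}-\tfrac18\zeta n^{-\kappa-\eta}.$$

Under $F_\xi$, the density of $\log Y$ is at most $1/\gamma_-$, so $x\mapsto I_{F_\xi}(e^x)$ is $1/\gamma_-$-Lipschitz. By Lemma A.8, $\Psi_{F_\xi}$ is then Lipschitz on $[\log y_n,\infty)$, uniformly in $n$. This proves (B.2). □

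### B.2 Proof of Theorem 2

Let $F,G\in\mathcal F(K)$ with $d(F,G)\le3\varepsilon_n$. For $0<r<\min\{1/2,\operatorname{dist}(0,K)\}$, formula (A.1) gives

$$\gamma_F-\gamma_G=\frac1{2\pi i}\oint_{|z|=r}z\Phi(z)\,dz.$$

Apply Lemma A.3 on this circle. Since $\omega$ is continuous at 0 and $r$ can be arbitrarily small, we obtain, uniformly,

$$|\gamma_F-\gamma_G|\le n^{-\omega(0)/2+o(1)}.\tag{B.5}$$

The upper bound follows from Lemma A.2 i).

For the lower bound, let $\lambda=\omega(0)/2+\eta$ with $\eta>0$, and let $T$ be the indicator of $\{0\}$ on $K_0$. Suppose that $\langle\xi,T\rangle\le n^{-\lambda}$ for every invisible sum on $K_0$. Lemma A.5 gives a function $P$ with $|P(0)-1|\le n^{-\lambda}$. The function $P(z)/(1-z)$ is bounded by $n^{-\lambda}$ on $K$ and by $2n^{1/2-\lambda}$ on $\mathbb H$. By (P2),

$$|P(0)|\le2n^{-\lambda+\omega(0)/2}=2n^{-\eta},$$

which is impossible for large $n$.

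Some invisible sum therefore has $b_0>n^{-\lambda}$. The tail indices of $F_\xi$ and $F_0$ differ by at least $\gamma_0n^{-\omega(0)/2-4\eta}$. Lemma A.7 and the two-point argument conclude the proof. □

### B.3 Proof of Theorem 3

The pairwise comparison follows the idea of the between-class modulus of Cai and Low (2005).

Assume (3.3). Among the indices $j\le n$ with $d(\widehat F_n^{K_j},F_n)\le2\varepsilon_n$, select the first one with the largest $\lambda_j$, and use the corresponding plug-in estimator. If no index qualifies, select $j=1$.

Let $F\in\mathcal F(K_i)$, with $n\ge i$ large, and suppose that $d(F_n,F)\le\varepsilon_n$. Then $i$ qualifies, so the selected index satisfies $\lambda_j\ge\lambda_i$. By (3.3), $\kappa(K_i\cup K_j)\ge\lambda_i$. Both $F$ and the selected fit lie in $\mathcal F(K_i\cup K_j)$, at distance at most $3\varepsilon_n$. For a finite family, (B.1) or (B.5) now shows that $\lambda_i$ is achieved.

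For a countable family, the $o(1)$ terms in (B.1) and (B.5) depend on the pair $(i,j)$, so we restrict the selection further. For each $J$, choose $n_J\ge J$, strictly increasing in $J$, with the following property. For $n\ge n_J$ and $i,j\le J$, any two members of $\mathcal F(K_i\cup K_j)$ within distance $3\varepsilon_n$ have targets within $n^{-\kappa(K_i\cup K_j)+1/J}$. When $n_J\le n<n_{J+1}$, select only among $j\le J$. The preceding argument then applies to every fixed $i$.

Conversely, let the target be the tail index or a log-quantile. Suppose that $\min(\lambda_i,\lambda_j)>\kappa+5\eta$, where $\kappa=\kappa(K_i\cup K_j)$ and $\eta>0$ is small. Take the invisible sum $\xi$ used in B.1 or B.2 for the spectrum $K_i\cup K_j$. Write $\xi=\xi_1-\xi_2$, where $\xi_1$ collects the terms with powers in $K_i\cup\{0\}$.

By Lemma A.7, $F_{\xi_1}\in\mathcal F(K_i)$ and $F_{\xi_2}\in\mathcal F(K_j)$, and the total variation distance between the two sample laws tends to 0. The target is an affine function of the sum, so its two values differ by at least $\gamma_0n^{-\kappa-4\eta}$. No estimator can have error at most $n^{-\kappa-5\eta}$ with probability tending to 1 under both. □

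### B.4 Proofs of the corollaries

*Corollary 1.* If $K$ is polar, then $\omega\equiv1$. Thus $h\ge1/2$ on $K_0$ and $\max_{[0,\theta]}h=1/2$, so both exponents equal $1/2$. Otherwise $\omega$ vanishes somewhere by (P1), and the maximum principle gives $\omega<1$ on $\mathbb H$. Hence $\omega(0)/2<1/2$. The upper semicontinuous function $h$ attains its maximum on $[0,\theta]$, and this maximum is also below $1/2$.

*Corollary 2.* In (i), finite sets are polar, so $\omega(x)=(x-\rho)/(1/2-\rho)$ on $[0,1/2]$. The function $h$ is decreasing there, and both exponents equal $h(0)$.

In (ii), consider

$$z\mapsto\frac2\pi\,\Re\arccos\frac{1-2z}{1-2\rho}.$$

This function is bounded and harmonic on $\mathbb H\setminus K$. Its boundary values are 0 on $K$ and 1 on the line $\Re z=1/2$, so it equals $\omega$. On $(0,1/2)$,

$$h'(x)=\frac{2}{\pi\sqrt{(1-2\rho)^2-(1-2x)^2}}-c$$

is strictly decreasing. Maximizing $h$ on $[0,\theta]$ gives the stated point $x$. That point is positive exactly when $\rho(\rho-1)<(\pi c)^{-2}$.

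*Corollary 3.* Fix $0<r<\eta/c$, and let $K=\{-r+iy:\ y_0\le|y|\le3y_0\}$. As $y_0\to\infty$, we have $\omega(0)\to1$, since the motion reaches the line in finite time.

Started at $x+2iy_0$ with $x\in[-r,1/2]$, the motion leaves the strip $-r<\Re z<1/2$ before moving a vertical distance $y_0$, with probability tending to 1 uniformly in $x$. Therefore

$$\omega(x+2iy_0)\le\frac{x+r}{1/2+r}+o(1).$$

The horizontal path at height $2y_0$ gives $\kappa\le cr+o(1)$. Theorems 1 and 2 yield the result for large $y_0$. □
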